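# Auditing Without Propensities: Efficient Consumer Surplus Evaluation under Adaptive Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian, Biggs, Gao and Qi (2026) showed that consumer surplus can be estimated efficiently from binary purchase records when prices are drawn independently from a fixed randomized policy. This paper reaches the same conclusion when prices are set by an unknown algorithm that learns from past sales. Demand may lie in any Donsker class, including classes that cannot be learned online. No propensities are logged, and no nuisance estimator needs a convergence rate. If the algorithm does not depend on the horizon and its bounded, positive price densities converge on average, our estimator attains their efficiency bound at the limiting average policy. If only a lower bound on exploration is known, which may vanish over time, a second estimator is asymptotically normal with the optimal worst-case variance. Two impossibility results mark the limits. For horizon-dependent algorithms, convergence of the average policy does not by itself permit efficient estimation, even with logged propensities. For Hölder demand below the Donsker threshold, root-$n$ estimation is impossible, and we determine the minimax rate.

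## 1 Introduction

A regulator auditing a pricing system observes who was quoted which price and who bought. Valuations are never observed. Bian et al. (2026) recover consumer surplus from such records by weighting each purchase with the target policy's distribution function divided by the historical price density. Their main result, Theorem 4, gives conditions under which three estimators are asymptotically normal and efficient.

That theorem assumes independent draws from one policy. Yet the price variation it relies on usually comes from an algorithm that explores in order to learn. Such an algorithm changes its policy after each sale and may explore less and less. An outside auditor may know neither its propensities nor which quotes were exploratory.

Three difficulties follow. Each policy generates a single observation, so it cannot in general be estimated. Balancing weights computed from the full log depend on later prices, and hence on earlier purchase noise. Finally, monotone demand curves include all step functions, whose sequential complexity is maximal, so the usual uniform martingale bounds are uninformative.

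We address these difficulties with a rule that keeps or discards each price in time order. For any prespecified loss, the retained prices do at least as well on average as a true randomized experiment. We then use the last rounds of the log to cancel the imbalance left by the earlier ones.

Theorem 1 gives the efficient expansion of Bian et al. under unknown adaptive pricing. Theorem 2 removes every stability condition, allows vanishing exploration, and gives the exact worst-case variance. Theorems 3 and 4 show what fails when the remaining conditions are dropped.

## 2 Related Work

### 2.1 Consumer Surplus Estimation

Inverse-density weighting of binary responses appears in Lewbel (2000) and Lewbel et al. (2011). Bian et al. (2026) develop it for targeted pricing policies. Their weighting and direct estimators need Donsker conditions together with empirical balance conditions. Their augmented estimator needs a product of nuisance rates.

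For independent data, Hirshberg and Wager (2021) show that a Donsker regression class suffices for efficiency, with no rate for the weights. Gu et al. (2026) give related guarantees for black-box regression models. The independent case of our Theorem 1 is therefore not new. The contribution is that the same condition on demand suffices under unknown adaptive sampling.

### 2.2 Off-Policy Evaluation with Adaptive Data

Hadad et al. (2021), Bibaut et al. (2021) and Leiner et al. (2026) obtain normal limits with known propensities. Leiner et al. list efficiency and estimated policies as open questions. Armstrong (2022) and Li and Simchi-Levi (2026) study efficiency bounds for sequential designs.

Three results are closest to ours.

- Kato et al. (2021) allow an unknown policy, but require it to converge and impose a product-rate condition.
- Zhang and van der Laan (2025) need stability and positivity only for the average policy. That policy must be known, and both the policy and regression classes must have finite sup-norm entropy integrals.
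- Shen et al. (2026) allow unknown policies in linear models of growing dimension, under directional stability and a product-type remainder condition.

Several of our tools have earlier sources. Weights built in time order go back to Deshpande et al. (2018). Our keep-or-discard rule is the method of conditional expectations, in the spirit of Rakhlin et al. (2012). Dwivedi et al. (2019) study online thinning of independent samples. Lemma 2 is a logarithm-free relative of the smoothed-adversary bounds of Haghtalab et al. (2021), proved by Le Cam's Poissonization. Randomized rounding is borrowed from Impagliazzo et al. (2022). The lower bounds build on the accumulation of adaptive bias across coordinates (Lin et al., 2023) and on priors that correlate the design with the regression (Robins and Ritov, 1997; Robins et al., 2009).

### 2.3 Organization

Section 3 states the problem. Sections 4 and 5 construct the estimators. Section 6 contains the main theorems, and Section 7 concludes. Longer proofs are in the appendices.

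## 3 Problem Formulation

Consumer $t=1,\dots,n$ has features $X_t\in\mathcal X\subseteq\mathbb R^d$ and valuation $V_t\in[0,1]$. These pairs are i.i.d., with unknown feature law $P_X$. The firm quotes $P_t\in[0,1]$. The auditor observes $Z_t=(X_t,P_t)$ and $Y_t=\mathbb I(V_t>P_t)$ in time order. Write
$$\mu(x,p)=\mathbb P(V>p\mid X=x),\qquad \sigma^2=\mu(1-\mu),\qquad \epsilon_t=Y_t-\mu(Z_t).$$

Let $Q$ be the product of $P_X$ and Lebesgue measure on $[0,1]$. Let $\widehat Q$ be the same product with the empirical feature law. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $Q$. For a known target policy $\pi$ with distribution function $F(x,p)=F^\pi(p\mid x)$, Fubini's theorem gives the surplus
$$\mathcal S=\mathbb E\int(V-p)_+\,\pi(dp\mid X)=Q(F\mu)=\mathbb E\,h(X),\qquad h(x)=\int_0^1(F\mu)(x,p)\,dp.$$

**Assumption 1 (Sequential ignorability).** There is a filtration $(\mathcal F_t)$, containing the first $t$ records and the algorithm's state, such that $(X_i,V_i)_{i>t}$ is independent of $\mathcal F_t$. Given $\mathcal F_{t-1}$ and $(X_i,V_i)_{i\ge t}$, the price $P_t$ has law $\Pi_t(\cdot\mid X_t)$ for an unknown $\mathcal F_{t-1}$-measurable kernel $\Pi_t$.

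**Assumption 2 (Exploration floor).** There are known constants $c_t\in[0,1]$ such that $\Pi_t(dp\mid x)\ge c_t\,dp$ and $m=\sum_tc_t\to\infty$.

The remaining mass is unrestricted and may consist of atoms.

**Assumption 3 (Demand class).** (i) The function $\mu$ is a member, or a mixture of members, of a known class $\mathcal M$ of $[0,1]$-valued Borel functions. The class is pointwise measurable: every member is a pointwise limit of a sequence from a fixed countable subclass. (ii) The class $\mathcal M$ is $Q$-Donsker.

We hold $P_X$, $F$ and $\mathcal M$ fixed. The algorithm, the floors and $\mu$ may change with $n$. Constants $C$ may change from line to line.

**Example 1.** Two models satisfy Assumption 3 (see Appendix A).

- *Random coefficients.* Here $V=\beta_0+\beta^\top X$, where $(\beta_0,\beta)$ is independent of $X$ and has an arbitrary law. The class $\mathcal M$ consists of half-space indicators.
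- *Smoothness in features only.* The class $\mathcal M_s$ consists of all demand functions on $[0,1]^d\times[0,1]$ for which every $\mu(\cdot,p)$ has $s$-Hölder norm at most a fixed constant $B\ge1$. It is Donsker when $s>d$.

Both classes contain every threshold $\mathbb I(p<v)$. They therefore have infinite sup-norm entropy and are not online learnable.

### 3.1 Baseline Solution: Independent Prices

For a conditional price density $a$, define
$$\psi_a(X,P,Y)=h(X)-\mathcal S+\frac{F(X,P)}{a(P\mid X)}\{Y-\mu(X,P)\},\qquad \Sigma_a=\operatorname{Var}h(X)+Q\Big(\frac{F^2\sigma^2}{a}\Big).$$
When all prices come from a fixed density $\pi_D$, Theorem 4 of Bian et al. gives estimators with influence function $\psi_{\pi_D}$ and limit law $\mathcal N(0,\Sigma_{\pi_D})$. This is the conclusion we extend.

## 4 Thinned Cumulative Weights Representation and Estimation

Let $\mathcal G_t=\mathcal F_t\vee\sigma(X_1,\dots,X_n)$. Call $w_t$ *nonanticipating* if it is determined by $\mathcal G_{t-1}$ and $P_t$. For bounded weights of this kind, $w_t\epsilon_t$ is a martingale difference.

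A *record* is a sequence $u$ with entries in $[0,1]\cup\{\emptyset\}$, where $\emptyset$ marks a discarded round. Weight and demand functions are set to zero at $\emptyset$. The *imbalance* of weights $w$ on $u$ is
$$I(w,u)=\sup_{f\in\mathcal M}\Big|\frac1m\sum_tw_tf(X_t,u_t)-\widehat Q(Ff)\Big|.$$
If $u_t\in\{P_t,\emptyset\}$ and discarded rounds have zero weight, Assumption 3(i) gives
$$\Big|\frac1m\sum_tw_tY_t-\mathcal S-\frac1n\sum_t\{h(X_t)-\mathcal S\}-\frac1m\sum_tw_t\epsilon_t\Big|\le I(w,u).\tag{1}$$

The *ideal record* $U$ has independent entries and is independent of everything else. Its entry $U_t$ is uniform on $[0,1]$ with probability $c_t$ and equals $\emptyset$ otherwise. We write $\mathbb E_U$ for integration over $U$ alone.

Fix a time $\tau\ge0$ and a measurable loss $L(u_{\tau+1},\dots,u_n)\ge0$, which may also depend on $\mathcal G_\tau$. Put
$$L_t(u_{\tau+1},\dots,u_t)=\mathbb E_UL(u_{\tau+1},\dots,u_t,U_{t+1},\dots,U_n).$$
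*Thinning with loss $L$* produces a nonanticipating record $R$ as follows:
$$R_t=P_t\ \text{ if }L_t(R_{<t},P_t)\le L_t(R_{<t},\emptyset),\qquad R_t=\emptyset\ \text{ otherwise.}$$

**Lemma 1.** *Under Assumptions 1 and 2, $\mathbb E[L(R)\mid\mathcal G_\tau]\le\mathbb E_UL(U)$. This remains true if the prices may themselves equal $\emptyset$.*

*Proof.* The rule makes $L_t(R_{\le t})$ the smaller of the two values it compares. Split $\Pi_t$ into $c_t\,dp$ and a remainder of mass $1-c_t$. Bound the minimum by the first value on the first part and by the second value on the remainder. Then
$$\mathbb E[L_t(R_{\le t})\mid\mathcal G_{t-1}]\le c_t\int_0^1L_t(R_{<t},p)\,dp+(1-c_t)L_t(R_{<t},\emptyset)=L_{t-1}(R_{<t}).$$
Iterating proves the claim. ∎

For a first estimator, thin all rounds with the loss
$$L(u)=I\big((F(X_t,u_t))_t,u\big)+m^{-3/2}\#\{t:u_t\ne\emptyset\}.$$
The thinned cumulative weights (TCW) estimator is $\widehat{\mathcal S}_{TCW}=m^{-1}\sum_tF(X_t,R_t)Y_t$. Its error is controlled by the classical Rademacher complexity
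$$\mathfrak R(k,\mathcal H)=\mathbb E\sup_{f\in\mathcal H}\Big|\sum_{i=1}^{\lceil k\rceil}\xi_if(Z_i')\Big|,$$
where the $Z_i'$ are i.i.d. from $Q$ and the $\xi_i$ are independent fair signs.

**Proposition 1.** *Under Assumptions 1, 2 and 3(i), for any measurable $F$ with values in $[0,1]$ and a universal constant $C$,*
$$\mathbb E|\widehat{\mathcal S}_{TCW}-Q(F\mu)|\le C\{m^{-1/2}+\mathfrak R(m,\mathcal M)/m\}.$$

The proof is in Appendix B. For a Donsker class this gives the rate $m^{-1/2}$. Normality requires an imbalance of smaller order, which is the purpose of the next construction.

## 5 Balanced Representation and Estimation

The balancing procedure takes the features, a record $u$ and a bounded starting weight function $\omega_0$. It does not use the purchase outcomes. For each $j=1,\dots,\lfloor\log_4m\rfloor$ it builds weights $w^{(j)}$ in four steps.

1. **Split the log.** Let $\tau_j$ be the largest time with $m_j:=\sum_{t>\tau_j}c_t\ge4^{-j}m$. For $t\le\tau_j$, set $w_t^{(j)}=\omega_0(X_t,u_t)$. These rounds leave the error
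$$D_j(f)=\frac1m\sum_{t\le\tau_j}(\omega_0f)(X_t,u_t)-\widehat Q(Ff).$$

2. **Plan a correction.** For bounded functions of price $g=(g_t)_{t>\tau_j}$ and a record $v$ of the remaining rounds, let
$$L^{(j)}(g,v)=\sqrt m\sup_{f\in\mathcal M}\Big|D_j(f)+\frac1m\sum_{t>\tau_j}g_t(v_t)f(X_t,v_t)\Big|+\frac{2^j}m\sum_{t>\tau_j}g_t(v_t)^2.$$
Choose $\widehat g$ to minimize the convex function $\mathbb E_UL^{(j)}(g,U)$ to within $1/m$. This function is $L_2$-continuous, so taking the first suitable member of a countable dense family makes the choice measurable.

3. **Carry it out.** Thin $(u_t)_{t>\tau_j}$ with loss $L^{(j)}(\widehat g,\cdot)$. For $t>\tau_j$, set $w^{(j)}_t=\widehat g_t(R_t)$.

4. **Score the result.** Compute
$$\Gamma_j=\sqrt m\,I(w^{(j)},u)+\frac{2^j}m\sum_t\{w^{(j)}_t-\omega_0(X_t,u_t)\}^2+2^{-j}.$$

Let $\widehat\jmath$ be the first minimizer of $\Gamma_j$, and let $\Gamma(u)$ be the minimum. The output is
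$$\widehat{\mathcal S}(u,\omega_0)=\frac1m\sum_tw_t^{(\widehat\jmath)}Y_t.$$

**Proposition 2.** *Suppose Assumptions 1–3 hold and $\omega_0$ is $\mathcal F_0$-measurable with $|\omega_0|\le C$.*

*(i) Suppose the record $u$ satisfies Assumption 1 in place of the prices, with densities $c_t\le\pi_t\le Cc_t$ on $[0,1]$ and any remaining mass on $\emptyset$. If $\|F-\omega_0m^{-1}\sum_t\pi_t\|_2=o_p(1)$, then $\Gamma(u)=o_p(1)$.*

*(ii) For any nonanticipating record with $u_t\in\{P_t,\emptyset\}$ and $\Gamma(u)=o_p(1)$,*
$$\widehat{\mathcal S}(u,\omega_0)-\mathcal S=\frac1n\sum_t\{h(X_t)-\mathcal S\}+\frac1m\sum_t\omega_0(X_t,u_t)\epsilon_t+o_p(m^{-1/2}).$$

The proof is in Appendix C.

## 6 Theoretical Analysis

### 6.1 Analysis of Stable Algorithms

#### 6.1.1 Required Assumptions

**Assumption 4 (Stable average policy).** The kernels have densities with $c\le\pi_t\le C$, for fixed constants of which $c>0$ is known. The average $\bar\pi_n=n^{-1}\sum_{t\le n}\pi_t$ satisfies $\|\bar\pi_n-a\|_1=o_p(1)$ for a fixed, unknown, nonrandom density $a$.

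The individual policies need not converge, and neither they nor $a$ need be smooth.

**Assumption 5.** One of the following holds, and the auditor knows which.

(a) $\|\bar\pi_k-a\|_1=o_p(1)$ for $k=\lceil n^{1/3}\rceil$.

(b) $\|\bar\pi_n-a_n\|_1=O_p(\delta_n)$ for unknown nonrandom densities $a_n$ and a known sequence $\delta_n\to0$.

Condition (a) follows from Assumption 4 whenever the data are the first $n$ rounds of a single infinite sequence. It is thus no restriction on an algorithm that ignores the horizon. Condition (b) serves horizon-dependent designs. It holds for every nonadaptive schedule, and $\delta_n$ may decrease arbitrarily slowly.

The starting weight comes from a histogram. Fix nested finite product partitions of $\mathcal X\times[0,1]$, with cells $A\times B$ and $B$ an interval, that generate the Borel sets. "Using $K$ cells" means using the finest of these partitions with at most $K$ cells. Given estimated cell frequencies $\widetilde q$, put
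$$\widetilde a=\frac{\widetilde q(A\times B)}{|B|\sum_{B'}\widetilde q(A\times B')}\ \text{ on }A\times B,\qquad\widehat\omega=\frac F{\max(c,\widetilde a)},$$
with $\widetilde a=1$ where the denominator vanishes.

- Under (a), let $\widetilde q$ be the frequencies in the first $k$ rounds, using $k^{1/4}$ cells. Then remove those rounds from the log.
- Under (b), put $\zeta=\max(\delta_n,n^{-1/4})$. Let $\widehat q$ be the frequencies in all rounds, using $\zeta^{-1/4}$ cells. Set $\widetilde q=\sqrt\zeta\,\lfloor\widehat q/\sqrt\zeta+\Theta\rfloor$, where $\Theta$ is an independent uniform variable on $[0,1)$.

The balanced cumulative weights (BCW) estimator is $\widehat{\mathcal S}_{BCW}=\widehat{\mathcal S}((P_t)_t,c\widehat\omega)$, computed with floors $c_t=c$.

#### 6.1.2 Asymptotic Normality

**Theorem 1.** *Under Assumptions 1, 3, 4 and 5,*
$$\sqrt n(\widehat{\mathcal S}_{BCW}-\mathcal S)=\frac1{\sqrt n}\sum_{t=1}^n\psi_a(X_t,P_t,Y_t)+o_p(1).\tag{2}$$
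*If $\Sigma_a$ is bounded away from zero, then $\sqrt{n/\Sigma_a}\,(\widehat{\mathcal S}_{BCW}-\mathcal S)\to\mathcal N(0,1)$ in distribution.*

This is proved in Appendix D. The auditor does as well as if the prices had been drawn independently from a known policy $a$.

### 6.2 Analysis of Arbitrary Algorithms

We now drop Assumptions 4 and 5. Take $\omega_0=F$ and define
$$\Delta(u)=\sup_{f,f'\in\mathcal M}\Big|\frac1m\sum_t\{F^2f(1-f')\}(X_t,u_t)-\widehat Q\{F^2f(1-f')\}\Big|.$$
Thin the whole log with loss $\min\{1,\Gamma(u)+\Delta(u)\}$ to obtain a record $R$. Set $\widehat{\mathcal S}^\star=\widehat{\mathcal S}(R,F)$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and*
$$\Sigma^\star=\frac mn\operatorname{Var}h(X)+Q(F^2\sigma^2)$$
*is bounded away from zero. Then $\sqrt{m/\Sigma^\star}\,(\widehat{\mathcal S}^\star-\mathcal S)\to\mathcal N(0,1)$ in distribution, along every sequence of algorithms and demand functions.*

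This is proved in Appendix E. For example, suppose an algorithm explores uniformly with probability $t^{-1/3}$ and otherwise prices arbitrarily. It can be audited at rate $n^{-1/3}$ without knowing which quotes were exploratory.

### 6.3 Efficiency and Confidence Intervals

Call a function $\varphi$ *admissible* at $\mu$ if $|\varphi|\le C_\varphi\sigma^2$ and $\mu+\theta\varphi$ is a demand function satisfying Assumption 3 for all small $|\theta|$. Call $\mu$ *interior* if the functions $\varphi/\sigma$, for admissible $\varphi$, are dense in $L_2(Q)$ restricted to $\{\sigma>0\}$.

For instance, a member of $\mathcal M_s$ is interior if its Hölder norms stay uniformly below $B$ and its slopes in price are bounded away from zero. In that case every smooth $\varphi$ vanishing near $p=0$ and $p=1$ is admissible.

**Proposition 3.** *Fix an interior $\mu$. Under any algorithm satisfying Assumptions 1 and 4, every regular estimator has asymptotic variance at least $\Sigma_a$. If $m/n$ converges, there is an algorithm satisfying Assumptions 1 and 2 under which the corresponding bound at scale $\sqrt m$ is $\lim\Sigma^\star$. The estimators of Theorems 1 and 2 are regular along the submodels that give these bounds.*

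To estimate the variances, take the partition using $m^{1/4}$ cells. For each cell $A$, let $\widehat{\mathcal S}_A$ be the TCW estimator with $F$ replaced by $\mathbb I_A$. On $A$, set $\widehat\mu=\min\{1,\widehat{\mathcal S}_A/\widehat Q(A)\}$, with $0/0=0$. Let $\widehat v$ be the sample variance of $\int(F\widehat\mu)(X_t,p)\,dp$, and put
$$\widehat\Sigma_a=\widehat v+\widehat Q\{F\widehat\omega\widehat\mu(1-\widehat\mu)\},\qquad\widehat\Sigma^\star=\frac mn\widehat v+\widehat Q\{F^2\widehat\mu(1-\widehat\mu)\}.$$

**Proposition 4.** *Under the assumptions of Theorems 1 and 2 respectively, $\widehat\Sigma_a-\Sigma_a=o_p(1)$ and $\widehat\Sigma^\star-\Sigma^\star=o_p(1)$.*

Both propositions are proved in Appendix F. It follows that the intervals
$$\widehat{\mathcal S}_{BCW}\pm z_{1-\alpha/2}(\widehat\Sigma_a/n)^{1/2}\qquad\text{and}\qquad\widehat{\mathcal S}^\star\pm z_{1-\alpha/2}(\widehat\Sigma^\star/m)^{1/2}$$
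have asymptotic coverage $1-\alpha$.

### 6.4 Necessity of the Remaining Conditions

A *two-batch schedule* is a nonadaptive design that draws uniform prices for $t\le n/2$ and then uses a fixed step density with values in $[1/2,3/2]$.

**Theorem 3.** *Fix $\mu$ with $Q(F\sigma)>0$. Let $T_n$ be any estimator, which may also use the realized densities $\pi_1,\dots,\pi_n$. Suppose $T_n$ has the expansion (2) under every two-batch schedule. Then there is an algorithm, uniform for $t\le n/2$ and with $\max_t\|\pi_t-1\|_\infty\to0$, under which $\sqrt n(T_n-\mathcal S)\to\infty$ in probability.*

Two-batch schedules satisfy Assumption 5(b), and the algorithm in the theorem satisfies 5(a). Thus no single estimator covers both cases, and Assumption 4 alone is insufficient. The proof is in Appendix G.

**Theorem 4.** *Let $X$ be uniform on $[0,1]^d$, and let $Q(F)>0$ and $0<s<d$. There is $c_0>0$ such that, for any $\rho_n\in[1/\log n,1]$,*
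$$\liminf_n\ \inf_{T_n}\ \sup\ \mathbb P\big(|T_n-\mathcal S|\ge c_0\rho_nn^{-s/(s+d)}\big)\ge\tfrac12.$$
*Here $T_n$ uses only $(Z_t,Y_t)_{t\le n}$, and the supremum is over $\mu\in\mathcal M_s$ and algorithms with $\max_t\|\pi_t-1\|_\infty\le\rho_n$.*

*Moreover, over $\mathcal M_s$ and all algorithms with a constant floor $c\in(0,1)$, the minimax mean absolute error has exact order $n^{-s/(s+d)}$. The TCW estimator attains this order.*

With $\rho_n=1/\log n$, these algorithms satisfy Assumption 4 and both forms of Assumption 5. So the requirement $s>d$ in Example 1 cannot be relaxed to any $s<d$. The proof is in Appendix H.

## 7 Conclusions and Managerial Implications

A regulator can audit a learning algorithm from its time-ordered transactions, a demand class and a guaranteed level of exploration. The firm need not disclose its code, its propensities or which quotes were experiments. For the stable algorithms of Theorem 1, such disclosure would not improve first-order precision.

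Some limits remain. Theorem 1 assumes an upper bound on the price densities, which Bian et al. do not. Their augmented estimator also handles non-Donsker demand when the weights can be estimated at a polynomial rate, and that regime is not covered here. We leave the boundary case $s=d$ open and make no claim about the running time of the procedures.

## Appendix A. Auxiliary Results

All classes below are bounded and pointwise measurable. Subadditivity and the contraction principle give
$$\mathfrak R(k',\mathcal H)\le\lceil k'/k\rceil\,\mathfrak R(k,\mathcal H),\qquad\mathfrak R(k,\varphi\mathcal H)\le\|\varphi\|_\infty\mathfrak R(k,\mathcal H).$$
The measure $\widehat Q$ is the conditional mean, given the features, of the empirical measure of an i.i.d. sample from $Q$. Jensen's inequality and symmetrization therefore give
$$\mathbb E\sup_{f\in\mathcal H}|(\widehat Q-Q)f|\le2\mathfrak R(n,\mathcal H)/n\le4\mathfrak R(m,\mathcal H)/m.\tag{3}$$

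### A.1 Auxiliary Lemmas

**Lemma 2.** *Let $(Z_t)$ be adapted. Suppose that, given the past, $Z_t$ has density $\pi_t\le\Lambda_t$ with respect to $Q$ and any remaining mass on $\emptyset$. Here the $\Lambda_t$ are constants with sum $\Lambda>0$. Then*
$$\mathbb E\sup_{f\in\mathcal H}\Big|\sum_t\{f(Z_t)-Q(\pi_tf)\}\Big|\le5\,\mathfrak R(\Lambda,\mathcal H).$$

*Proof.* By monotone convergence we may take $\mathcal H$ finite and regard measures as vectors in $\mathbb R^{\mathcal H}$ with the maximum norm.

Condition on the past at time $t$. Let $Z^1,Z^2,\dots$ be i.i.d. copies of $Z_t$, and let $J$ be an independent Poisson variable with mean one. With $\delta_\emptyset=0$, the measure $N'=\sum_{i\le J}\delta_{Z^i}$ is a Poisson process with intensity $\pi_tQ$. Since $\mathbb E(J-1)_+=e^{-1}$,
$$\mathbb E[N'-\pi_tQ\mid Z^1]=(1-e^{-1})(\delta_{Z^1}-\pi_tQ).$$
Now add an independent centered Poisson process with intensity $(\Lambda_t-\pi_t)Q$. Two applications of Jensen's inequality give, for every convex $\Phi$,
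$$\mathbb E\,\Phi\big((1-e^{-1})(\delta_{Z^1}-\pi_tQ)\big)\le\mathbb E\,\Phi(N_t-\Lambda_tQ),$$
where $N_t$ is Poisson with intensity $\Lambda_tQ$.

The law on the right does not depend on the past. We may therefore replace the martingale increments one at a time, from last to first, by independent centered Poisson processes. This bounds the expected supremum by $(1-e^{-1})^{-1}\mathbb E\|N-\Lambda Q\|$, where $N$ is Poisson with intensity $\Lambda Q$.

Subtracting an independent copy of $N$ bounds $\mathbb E\|N-\Lambda Q\|$ by $\mathbb E\,\mathfrak R(J',\mathcal H)$, where $J'$ is Poisson with mean $2\Lambda$. This is at most $\mathbb E(1+J'/\Lambda)\,\mathfrak R(\Lambda,\mathcal H)=3\mathfrak R(\Lambda,\mathcal H)$. Finally, $3/(1-e^{-1})<5$. ∎

For a finite partition $\mathcal A$, let $E_{\mathcal A}$ denote conditional expectation under $Q$, and let $\mathcal M_{\mathcal A}=\{f-E_{\mathcal A}f:f\in\mathcal M\}$.

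**Lemma 3.** *Under Assumption 3, $\mathfrak R(k,\mathcal M)\le C\sqrt k$ for $k\ge1$. For every $\delta>0$ there is a finite partition $\mathcal A$, with cells of positive measure, such that $\limsup_k\mathfrak R(k,\mathcal M_{\mathcal A})/\sqrt k\le\delta$.*

*Proof.* A bounded Donsker class is totally bounded in $L_2(Q)$ and satisfies
$$\lim_{\gamma\downarrow0}\limsup_k\frac{\mathfrak R(k,\mathcal D_\gamma)}{\sqrt k}=0,\qquad\mathcal D_\gamma=\{f-f':f,f'\in\mathcal M,\ \|f-f'\|_2\le\gamma\}$$
(VW, Corollary 2.3.12 and Lemma 2.3.6). Let $f_1,\dots,f_N$ be a $\gamma$-net of $\mathcal M$. Then $\mathfrak R(k,\mathcal M)\le\mathfrak R(k,\mathcal D_\gamma)+N\lceil k\rceil^{1/2}$, which proves the first claim.

Conditioning on the cells of the sample points gives $\mathfrak R(k,E_{\mathcal A}\mathcal D_\gamma)\le\mathfrak R(k,\mathcal D_\gamma)$. Hence
$$\mathfrak R(k,\mathcal M_{\mathcal A})\le2\mathfrak R(k,\mathcal D_\gamma)+\lceil k\rceil^{1/2}\sum_{i\le N}\|f_i-E_{\mathcal A}f_i\|_2.$$
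Choose $\gamma$ small and then $\mathcal A$ fine, merging null cells into others. ∎

### A.2 Verification of Example 1

Open half-spaces form a pointwise measurable VC class, which is Donsker. Random-coefficient demand is a mixture of their indicators.

For $\mathcal M_s$, divide the feature space into $O(\delta^{-d/s})$ cubes of side at most $\delta^{1/s}$. On each cube, polynomial interpolation gives $\mu(x,p)=\sum_i\ell_i(x)\mu(x_i,p)+O(\delta)$, with boundedly many nodes and bounded basis functions. Each $\mu(x_i,\cdot)$ is monotone. Monotone $[0,1]$-valued functions have $L_2$ entropy $O(1/\delta)$ uniformly over probability measures (VW, Theorem 2.7.5).

Applying this to the conditional price law on each cube shows that $\mathcal M_s$ has uniform $L_2$ entropy $O(\delta^{-1-d/s})$. The class is pointwise measurable, by right-continuous step approximation in $p$ and sup-norm separability in $x$. For $s>d$ its uniform entropy integral is finite, so it is Donsker (VW, Theorem 2.5.2). For $s<d$, Dudley's entropy bound gives
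$$\frac{\mathfrak R(k,\mathcal M_s)}k\le C\inf_{0<\delta<1}\Big\{\delta+k^{-1/2}\int_\delta^1y^{-(1+d/s)/2}\,dy\Big\}\le Ck^{-s/(s+d)}.\tag{4}$$

## Appendix B. Proof of Proposition 1: Finite-Sample Error

Apply Lemma 2 to $(X_t,U_t)$ with $\Lambda_t=c_t$. Together with Lemma 1 and (3), this gives
$$\mathbb EL(R)\le\mathbb EL(U)\le9\mathfrak R(m,\mathcal M)/m+m^{-1/2}.$$
Let $N$ be the number of retained rounds. The martingale term in (1) has expected absolute value at most $\sqrt{\mathbb EN}/m\le m^{-1/2}+m^{-3/2}\mathbb EN$. The feature average contributes at most $n^{-1/2}\le m^{-1/2}$. The total error is therefore at most $\mathbb EL(R)+2m^{-1/2}$. ∎

## Appendix C. Proof of Proposition 2: Balance and Linearization

### C.1 Proof for Part (i)

Fix $j$ and let $n\to\infty$. Write $\tau=\tau_j$ and $\eta=m_j/m\in[4^{-j},2\cdot4^{-j}]$. The constants $C$ in this proof do not depend on $j$.

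*Step 1: the error left by the early rounds.* Put
$$r=F-\frac{\omega_0}m\sum_{t\le\tau}\pi_t,\qquad r_0=F-\frac{\omega_0}m\sum_{t\le n}\pi_t.$$
Then $r$ is $\mathcal F_\tau$-measurable, $|r-r_0|\le C\eta$, $|r_0|\le C$ and $\mathbb E\|r_0\|_2^2\to0$. We have $D_j(f)=-Q(rf)+m^{-1/2}G(f)$ for the linear functional
$$G(f)=\frac1{\sqrt m}\sum_{t\le\tau}\{(\omega_0f)(X_t,u_t)-Q(\pi_t\omega_0f)\}-\sqrt m(\widehat Q-Q)(Ff).$$
Lemma 2, applied given $\mathcal F_0$, and (3) show that $\mathbb E\sup_{\mathcal H}|G|\le C\mathfrak R(m,\mathcal H)/\sqrt m$ for each fixed class $\mathcal H$.

Take $\mathcal A$ from Lemma 3 with $\delta=4^{-j}$, and set $b=\sum_{A\in\mathcal A}G(\mathbb I_A)\mathbb I_A/Q(A)$. Then $\|b\|_\infty=O_p(1)$ and $Q(bf)=G(E_{\mathcal A}f)$.

*Step 2: a good correction exists.* Consider $g_t(p)=\eta^{-1}(r-m^{-1/2}b)(X_t,p)$. The auditor cannot compute this choice, but it bounds the minimum in the planning step. Write $H(\varphi)=m_j^{-1}\sum_{t>\tau}\varphi(X_t,U_t)-Q\varphi$. Then
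$$\sqrt m\Big\{D_j(f)+\frac1m\sum_{t>\tau}g_t(U_t)f(X_t,U_t)\Big\}=G(f-E_{\mathcal A}f)+\sqrt m\,H(rf)-H(bf).$$
We bound the supremum over $\mathcal M$ of each term on the right.

The first has expected supremum at most $C4^{-j}+o(1)$, by the choice of $\mathcal A$.

For the second, the pairs $(X_t,U_t)_{t>\tau}$ are independent of $\mathcal F_\tau$. Lemma 2 bounds its expected supremum given $\mathcal F_\tau$ by $5\sqrt m\,\mathfrak R(m_j,r\mathcal M)/m_j$. Decompose
$$rf=(r-r_0)f+r_0(f-E_{\mathcal A}f)+r_0E_{\mathcal A}f.$$
For every realization of $r$ and $r_0$, this gives
$$\mathfrak R(m_j,r\mathcal M)/\sqrt{m_j}\le C\{\eta+4^{-j}+o(1)+|\mathcal A|\,\|r_0\|_2\}.$$
The second term therefore has expected supremum at most $C2^{-j}+o(1)$.

For the third, Lemmas 2 and 3 give
$$\mathbb E_U\sup_f|H(bf)|\le\|b\|_\infty\sum_{A\in\mathcal A}\mathbb E_U\sup_f|H(\mathbb I_Af)|=o_p(1).$$

It remains to bound the penalty:
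$$\mathbb E_U\frac{2^j}m\sum_{t>\tau}g_t(U_t)^2\le\frac{2^{j+1}}{\eta^2m}\sum_{t>\tau}\mathbb E_U\,r(X_t,U_t)^2+\frac{2^{j+1}\|b\|_\infty^2}{\eta m}.$$
The first summand has mean $2^{j+1}\eta^{-1}\mathbb E\|r\|_2^2\le C2^{-j}+o(1)$. The second is $o_p(1)$.

Altogether, $\mathbb E_UL^{(j)}(\widehat g,U)\le B_n+o_p(1)$ for nonnegative variables $B_n$ with $\limsup_n\mathbb EB_n\le C2^{-j}$.

*Step 3: the actual record.* Let $\widehat L=L^{(j)}(\widehat g,R)$ be the realized loss. Lemma 1 gives $\mathbb E[\widehat L\mid\mathcal G_\tau]\le B_n+o_p(1)$. By concavity, $\limsup_n\mathbb E\min(1,\widehat L)\le C2^{-j}$. Moreover,
$$\Gamma(u)\le\Gamma_j\le2\widehat L+\frac{2^{j+1}}m\sum_{t>\tau}\omega_0(X_t,u_t)^2+2^{-j},$$
and the middle term has mean at most $C2^j\eta\le C2^{-j}$. Hence $\limsup_n\mathbb E\min\{1,\Gamma(u)\}\le C2^{-j}$. Since $j$ was arbitrary, $\Gamma(u)=o_p(1)$. ∎

### C.2 Proof for Part (ii)

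The selected weights may anticipate, because $\widehat\jmath$ depends on the whole record. For each fixed $j$, however, $d_t^{(j)}=w_t^{(j)}-\omega_0(X_t,u_t)$ is nonanticipating. Define
$$M_j=\frac1{\sqrt m}\sum_td_t^{(j)}\epsilon_t\,\mathbb I\Big\{\sum_{i\le t}(d_i^{(j)})^2\le2^{-j}m\Big\}.$$
This is a martingale sum with $\mathbb EM_j^2\le2^{-j}$.

Fix $k\ge1$. On the event $\Gamma(u)\le2^{-k}$ we have $\widehat\jmath\ge k$, and every indicator in $M_{\widehat\jmath}$ equals one. By (1), $\sqrt m$ times the absolute remainder in the claimed expansion is then at most
$$2^{-k}+\Big(\sum_{j\ge k}M_j^2\Big)^{1/2}.$$
The event has probability tending to one, and $\mathbb E\sum_{j\ge k}M_j^2\le2^{1-k}$. Letting $k\to\infty$ completes the proof. ∎

## Appendix D. Proof of Theorem 1: Asymptotic Normality for Stable Algorithms

We first show that, with probability tending to one, $\widehat\omega$ equals a consistent weight function fixed before the rounds used for balancing. Take a version of $a$ with $c\le a\le C$. Let $q$ denote the cell masses of $aQ$ on the histogram partition $\mathcal A$. Summing over cells gives
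$$\|\widetilde a-E_{\mathcal A}a\|_1\le2\sum|\widetilde q-q|,\qquad|\widehat\omega-F/a|\le c^{-2}|\widetilde a-a|.$$
Martingale convergence gives $\|E_{\mathcal A}a-a\|_1\to0$. Consistency thus reduces to $\sum|\widetilde q-q|=o_p(1)$.

*Case (a).* Each centered cell count is a martingale with variance at most $k$. Hence
$$\sum|\widetilde q-q|\le O_p(k^{-1/4})+\|\bar\pi_k-a\|_1=o_p(1).$$
Now take $\mathcal F_k$ as the initial σ-field. Removing $k=o(\sqrt n)$ rounds affects neither Assumption 4 nor expansion (2).

*Case (b).* Let $q_n$ be the cell masses of $a_nQ$. The same martingale bound gives $\sum|\widehat q-q_n|=O_p(\zeta)$. Given the data, the probability over $\Theta$ that $\widehat q$ and $q_n$ round differently in some cell is at most $\sum|\widehat q-q_n|/\sqrt\zeta=o_p(1)$.

We may therefore replace $\widetilde q$ by the rounding of $q_n$. This is $\mathcal F_0$-measurable once $\Theta$ is included in $\mathcal F_0$. Its total rounding error is at most $\zeta^{-1/4}\sqrt\zeta\to0$. Assumptions 4 and 5(b) also force $\|a_n-a\|_1\to0$, so consistency follows.

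In both cases $\widehat\omega$ is bounded and $\|F-\widehat\omega\bar\pi_n\|_2=o_p(1)$. Proposition 2, with $m=cn$ and $\omega_0=c\widehat\omega$, yields
$$\sqrt n(\widehat{\mathcal S}_{BCW}-\mathcal S)=\frac1{\sqrt n}\sum_t\{h(X_t)-\mathcal S+\widehat\omega(Z_t)\epsilon_t\}+o_p(1).$$
Replacing $\widehat\omega$ by $F/a$ changes this by a martingale sum whose variance given $\mathcal F_0$ is at most $C\|\widehat\omega-F/a\|_2^2=o_p(1)$. This proves (2).

The variables $\psi_a(X_t,P_t,Y_t)$ are bounded $(\mathcal F_t)$-martingale differences. Their conditional variances average to
$$\operatorname{Var}h(X)+Q(\bar\pi_nF^2\sigma^2/a^2)=\Sigma_a+o_p(1).$$
The martingale central limit theorem completes the proof. ∎

## Appendix E. Proof of Theorem 2: Asymptotic Normality for Arbitrary Algorithms

The ideal record satisfies Proposition 2(i) with $\pi_t=c_t$ and $\omega_0=F$. Thus $\Gamma(U)=o_p(1)$. Products of bounded Donsker classes are Donsker (VW, Example 2.10.8), so Lemmas 2 and 3 and inequality (3) give $\mathbb E\Delta(U)=O(m^{-1/2})$. Lemma 1 now yields
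$$\mathbb E\min\{1,\Gamma(R)+\Delta(R)\}\le\mathbb E\min\{1,\Gamma(U)+\Delta(U)\}\to0.$$
The right side depends on neither the algorithm nor $\mu$. By Proposition 2(ii),
$$\sqrt m(\widehat{\mathcal S}^\star-\mathcal S)=\frac{\sqrt m}n\sum_t\{h(X_t)-\mathcal S\}+\frac1{\sqrt m}\sum_tF(X_t,R_t)\epsilon_t+o_p(1).$$

View the two sums as one martingale with $2n$ steps, which first reveals $X_1,\dots,X_n$ and then $\mathcal G_1,\dots,\mathcal G_n$. Its increments are at most $m^{-1/2}$ in absolute value. Its conditional variances sum to
$$\frac mn\operatorname{Var}h(X)+\frac1m\sum_t(F^2\sigma^2)(X_t,R_t).$$
Since $\sigma^2$ is a mixture of the functions $f(1-f')$, the last term is within $\Delta(R)$ of $\widehat Q(F^2\sigma^2)$. The total is therefore $\Sigma^\star+o_p(1)$, and the martingale central limit theorem applies. ∎

## Appendix F. Proofs of Propositions 3 and 4: Efficiency and Variance Estimation

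### F.1 Efficiency Bounds

For the first claim, set $m=n$ in the formulas below. For the second, set $a=1$ and use the algorithm that draws a uniform price with probability $c_t$ and otherwise quotes price $1$, at which nobody buys. Let $\kappa=\lim m/n$.

Hold the algorithm fixed as a map from its random seed and the history to prices. For admissible $\varphi$, consider the submodel
$$dP_X^\theta=\Big\{1+\theta\frac{\sqrt m}n(h-\mathcal S)\Big\}dP_X,\qquad\mu^\theta=\mu+\frac{\theta\varphi}{\sqrt m}.$$
The pricing factors cancel from the likelihood ratio, which equals
$$\prod_t\Big\{1+\theta\frac{\sqrt m}n(h(X_t)-\mathcal S)\Big\}\Big\{1+\frac\theta{\sqrt m}\frac{\varphi(Z_t)\epsilon_t}{\sigma^2(Z_t)}\Big\},$$
with $0/0=0$. The scores are bounded. A Taylor expansion and the martingale limit theorems give local asymptotic normality with information
$$J=\kappa\operatorname{Var}h+Q(a\varphi^2/\sigma^2).$$
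Also $\sqrt m(\mathcal S^\theta-\mathcal S)\to\theta D$, where $D=\kappa\operatorname{Var}h+Q(F\varphi)$. Hájek's convolution theorem bounds the variance of a regular estimator below by $D^2/J$. Letting $\varphi/\sigma\to F\sigma/a$ in $L_2(Q)$ gives the stated bounds.

For regularity, note that Theorems 1 and 2 allow $\mu$ to vary with $n$, and their hypotheses persist under $\mu^\theta$ by contiguity. Their expansions are jointly normal with the score of the feature tilt, with limiting covariance $\kappa\operatorname{Var}h$. By Le Cam's third lemma, the tilt shifts the limit by $\theta\kappa\operatorname{Var}h$. This equals the shift it causes in the target. ∎

### F.2 Consistency of the Variance Estimators

Let $\mathcal A$ be the partition used for $\widehat\mu$. Then
$$\widehat Q|\widehat\mu-\mu|\le\sum_{A\in\mathcal A}\big\{|\widehat{\mathcal S}_A-Q(\mathbb I_A\mu)|+|\widehat Q(A)-Q(A)|\big\}+\widehat Q|E_{\mathcal A}\mu-\mu|.$$
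By Proposition 1 and Lemma 3, the sum has mean $O(m^{-1/4})$. The last term has mean at most $\sup_{f\in\mathcal M}\|E_{\mathcal A}f-f\|_1$, which tends to zero because $\mathcal M$ is totally bounded.

In the setting of Theorem 1, Appendix D lets us treat $\widehat\omega$ as consistent and independent of all but $o(n)$ features. Hence $\widehat Q|\widehat\omega-F/a|=o_p(1)$. All functions involved are bounded, so the claims follow from Chebyshev's inequality for the feature averages. ∎

## Appendix G. Proof of Theorem 3: Insufficiency of Stability

Fix $K$ and put $\delta=K^{-1/4}/4$. Divide the price range into $K$ equal intervals $B_k$. Let $\phi_k$ equal $1$ on the left half of $B_k$, $-1$ on its right half, and $0$ elsewhere. For $\beta\in\{-1,1\}^K$, put $\phi_\beta=\sum_k\beta_k\phi_k$.

Schedule $\beta$ uses the density $1+2\delta\phi_\beta$ in its second batch. Its average density converges to $a_\beta=1+\delta\phi_\beta$, and
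$$1/a_\beta=(1-\delta\phi_\beta)/(1-\delta^2).$$

The adaptive algorithm runs the uniform first batch and computes
$$W_k=n^{-1/2}\sum_{t\le n/2}F(Z_t)\phi_k(P_t)\epsilon_t.$$
It then follows schedule $\widehat\beta$, where $\widehat\beta_k=-\operatorname{sign}W_k$ and $\operatorname{sign}0=1$. This is a legitimate algorithm because $\mu$ is a fixed function.

On the event $\{\widehat\beta=\beta\}$, the data and realized densities have the same law under the adaptive algorithm as under schedule $\beta$. Summing error probabilities over the $2^K$ schedules shows that $T_n$ has expansion (2) with $a=a_{\widehat\beta}$. Substituting the formula for $1/a_\beta$ gives
$$\sqrt n(T_n-\mathcal S)=\frac\delta{1-\delta^2}\sum_k|W_k|+M+o_p(1).$$
Here $M$ collects the remaining terms. It involves $\widehat\beta$ only in the second batch, so it is a martingale sum with $\mathbb EM^2\le C$ uniformly in $K$.

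The vector $(W_k)$ converges to independent centered normals with variances $v_k^2=Q(F^2\sigma^2\mathbb I_{B_k})/2$. We have $\sum_kv_k^2\le1$. The Cauchy–Schwarz inequality gives $\sum_kv_k\ge\sqrt{K/2}\,Q(F\sigma)$. So the limit of $\delta\sum_k|W_k|$ has variance at most one and mean at least a positive multiple of $K^{1/4}$. Therefore
$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P\{\sqrt n(T_n-\mathcal S)>K^{1/8}\}=1.$$
Let $K=K_n\to\infty$ slowly enough that this probability tends to one. The resulting algorithm has $\max_t\|\pi_t-1\|_\infty\le K_n^{-1/4}/2\to0$. ∎

## Appendix H. Proof of Theorem 4: The Minimax Rate below the Donsker Threshold

The upper bound follows from Proposition 1 and (4). The matching lower bound is the case $\rho_n=1-c$ of the first claim, which we now prove.

*Demand functions.* Let $\ell=\lceil n^{1/(s+d)}\rceil$ and $k=\lceil\ell^s\rceil$. Divide the feature space into $\ell^d$ equal cubes and the price range into $k$ equal intervals. This gives $\ell^dk\ge n$ cells, with $k$ cells above each cube.

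Fix a nonzero smooth bump $0\le\phi\le1$ supported inside the unit cube of $\mathbb R^{d+1}$. Let $\phi_i$ be its rescaling to cell $i$. For signs $\lambda_i$ and $p<1$, put
$$\mu_\lambda=\mu_0+\gamma\sum_i\lambda_i\phi_i,\qquad\mu_0(x,p)=\frac34-\frac p2,\qquad\gamma=\frac{\gamma_0}k,$$
and set $\mu_\lambda(x,1)=0$. For a small constant $\gamma_0$, each $\mu_\lambda$ is decreasing in price and belongs to $\mathcal M_s$.

Put $\theta=\rho_n/30$. Consider the two priors under which the $\lambda_i$ are i.i.d. with mean $q_0=\theta$ or $q_0=-\theta$. Approximating $F$ in $L_1$ by continuous functions shows that $\sum_iQ(F\phi_i)\to Q(F)\int\phi$. The prior variance of $\mathcal S$ is at most $\gamma^2/n$. Hence
$$\mathcal S=Q(F\mu_0)+q_0\gamma\Big\{Q(F)\int\phi+o_p(1)\Big\}.\tag{5}$$

*An auxiliary process.* Attach to each cell an independent marked point process in an auxiliary time $y\in[0,2]$, with a state $q_y$ started at $q_0$.

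- Events occur with intensity $1/(1+\lambda_iq_{y-})$.
- Each event has a mark $(Z,Y)$, where $Z$ is uniform on the cell and $Y$ is Bernoulli with mean $\mu_\lambda(Z)$.
- Between events, $dq_y/dy=q_y$.
- At an event, the state is reset to
$$q_y=\frac{\gamma\phi_i(Z)\{Y-\mu_0(Z)\}}{\mu_0(Z)\{1-\mu_0(Z)\}}.$$

For large $n$ we have $|q_y|\le e^2\max(\theta,4\gamma)=e^2\theta<1/4$. After time $2$, let events occur at unit rate.

Compare this process with the reference process that has unit rate and demand $\mu_0$. Between events, the log likelihood ratio has derivative
$$1-\frac1{1+\lambda_iq_y}=\frac d{dy}\log(1+\lambda_iq_y).$$
At an event, the intensity multiplies the ratio by $1/(1+\lambda_iq_{y-})$, and the mark multiplies it by $1+\lambda_iq_y$. The likelihood ratio on $[0,2]$ is therefore
$$\frac{1+\lambda_iq_2}{1+\lambda_iq_0}.$$
Given the path, $q_2$ does not depend on $\lambda_i$. Averaging with the prior weights $(1+\lambda_iq_0)/2$ thus gives exactly one. Under either prior, the processes on $[0,2]$ have the reference law.

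*The algorithm.* The firm keeps one auxiliary clock for each feature cube. When a consumer arrives in a cube, the firm advances that clock to the next event among its $k$ cells and quotes a uniform price in that cell. The consumer's features, price and purchase form the mark, which has the required law.

Each cell is selected with probability between $(1-e^2\theta)/\{k(1+e^2\theta)\}$ and $(1+e^2\theta)/\{k(1-e^2\theta)\}$. So Assumption 1 holds, with $\|\pi_t-1\|_\infty\le30\theta=\rho_n$.

*Conclusion.* The sequence of cubes is independent of the auxiliary processes. The log is a fixed function of this sequence and of the processes on $[0,2]$, unless some cube has more consumers than events by time $2$. A cube's consumer count is binomial with mean at most $k$. Its event count is Poisson with mean $2k$ under either prior. Chernoff bounds show that the exception has probability at most $2\ell^de^{-k/C}\to0$.

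The two mixture laws of the log therefore have total variation distance $o(1)$. By (5), their surpluses lie on opposite sides of $Q(F\mu_0)$, at a distance of order $\theta\gamma\asymp\rho_nn^{-s/(s+d)}$. Comparing $T_n$ with $Q(F\mu_0)$ defines a test between the priors, and its two error probabilities must sum to at least $1-o(1)$. This proves the claim for a sufficiently small $c_0$. ∎
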